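# The limits of robust Bayes classification with missing labels

Claude

*Autonomous unpublished manuscript*

**Abstract**

A robust Bayes classifier encloses in an interval the posterior probabilities that naive Bayes would return over all completions of an incomplete training set. The intervals of Ramoni and Sebastiani are tight when no class label is missing. This paper asks how narrow an interval can be made, *relative to the tight one* and on the log-odds scale, when labels are missing. Consider two classes and $n$ training cases, with at most $n^\mu$ binary attributes and at most $n^\beta$ missing labels ($\mu>0$, $0<\beta\le1$). Suppose that every attribute–class cell holds at least a tenth of the cases. If $\mu+\beta>1$, any method based on contingency tables must sometimes return almost $[0,1]$ although the tight interval is almost a point. If $\mu+2\beta<3$, a polynomial-time algorithm comes within a constant factor of the tight width, up to a vanishing term. This threshold is sharp: if $\mu+2\beta>3$, it is NP-hard to distinguish a tight interval that is almost a point from one that is almost $[0,1]$. Unless P = NP, the factor cannot be below $\pi/2$ once $\mu+2\beta>2$.

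*Keywords:* Bayes classifier; Missing labels; Probability intervals; Hardness of approximation

## 1. Introduction

An incomplete training set stands for many complete ones, and each of them yields its own naive Bayes classifier (NBC). If nothing is known about why the entries are missing, none of these classifiers can be discarded. The Robust Bayes Classifier (RBC) of Ramoni and Sebastiani [13] therefore reports an interval containing all their posterior probabilities. When every training case has a class label, this interval is tight [13, Theorem 3]. When labels are missing, the interval remains valid [13, Theorem 2], but its authors observe that it may be loose. The source of the difficulty is that the RBC can place one unlabeled case in different classes for different attributes.

Later work has concentrated on missing attribute values. Corani and Zaffalon [6] combine them with sets of priors. Bian et al. [3] decide in linear time whether all completions give the same prediction, assuming that all labels are present. With missing labels, we know of no earlier guarantee relative to the width of the tight interval, and of no lower bound on such guarantees. A relative guarantee ensures that the classifier reports a wide interval only when the completions really disagree.

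This paper determines when such a guarantee is possible. Its first contribution is a polynomial-time algorithm for the log-odds of any two classes. Suppose there are $m$ attributes, $n$ cases and $N$ missing labels, and that the relevant observed frequencies are of order $n$. If the tight interval has width $W$, the algorithm returns one of width
$$O\big(W+mN^2/n^3\big).$$
This holds even if a constant fraction of the labels is missing, when the log-odds can be far from any quadratic function of the labels. The reason is a sign pattern. The first and second derivatives of the attributes' contributions can cancel one another, but their third derivatives are all positive. Large terms beyond the second order therefore force $W$ itself to be large.

The second contribution is a set of lower bounds, which hold already for two classes and binary attributes. The contingency tables kept by the RBC cannot support any such guarantee. Unless P = NP, the constant factor cannot be reduced below $\pi/2$, and the term $mN^2/n^3$ has the optimal exponent wherever that exponent is positive. In particular, if a constant fraction of the labels may be missing, the dividing line is at $m\approx n$. With $m=o(n)$ attributes, a constant factor is achievable. With $n^{1+\eta}$ attributes, for any $\eta>0$, it is NP-hard to tell whether the missing labels have almost no effect on the posterior or can drive it close to both 0 and 1.

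Measuring error against the range of a function is customary in nonconvex optimization [11]. The range of a quadratic form on the cube can be approximated within a constant factor by Grothendieck-type inequalities [2,5,8], while the range of a cubic form cannot unless P = NP [9,10]. We use both facts. What is new is the reduction of the NBC to the first problem on one side of the threshold, and the reduction of the second problem to the NBC on the other side.

## 2. Robust Bayes classifiers

Let $c_1,\dots,c_q$ be the classes and $A_1,\dots,A_m$ the attributes, each with at least two values $a_{ik}$. The training set $\mathcal D$ has $n$ cases, of which $N$ are unlabeled. We write $n(c_j)$ and $n(a_{ik},c_j)$ for observed frequencies. Given positive rational prior counts $\alpha_j$ and $\alpha_{ijk}$, the NBC trained on a complete set uses
$$p(c_j)\propto\alpha_j+n(c_j),\qquad p(a_{ik}\mid c_j)=\frac{\alpha_{ijk}+n(a_{ik},c_j)}{\sum_h\alpha_{ijh}+n(c_j)}.$$
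Fix a case $e$ to be classified, and number the values so that $e=(a_{11},\dots,a_{m1})$. The *log-odds* of $c_1$ against $c_2$ is
$$\lambda=\ln\frac{p(c_1\mid e)}{p(c_2\mid e)}=\ln\frac{p(c_1)}{p(c_2)}+\sum_{i=1}^m\ln\frac{p(a_{i1}\mid c_1)}{p(a_{i1}\mid c_2)}.\tag{1}$$
When $q=2$, we have $p(c_1\mid e)=1/(1+\exp(-\lambda))$, so intervals for $\lambda$ and for the posterior determine each other. For any $q$, a class wins in all completions exactly when its log-odds against every other class is always positive. This is the pairwise comparison used in credal classification [14].

**Definition 1** (*Consistency and factor*). Following [13], an interval is *consistent* if it contains the value of $\lambda$ in every completion of $\mathcal D$. The smallest such interval is *tight*, and we denote its width by $W$. A procedure has *factor* $C$ on a family of instances if it always returns a consistent interval of width at most $CW+o(1)$, where the last term depends only on $n$ and vanishes as $n\to\infty$.

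Our algorithm applies to every training set. The lower bounds hold on the following restricted family, where rare values and small classes play no role.

**Definition 2** (*Regular instances*). For $\mu>0$ and $0<\beta\le1$, the family $\mathcal R(\mu,\beta)$ consists of the instances such that:

1. there are two classes and $m\le n^\mu$ binary attributes;
2. no attribute value is missing, and $N\le n^\beta$;
3. $n(a_{ik},c_j)\ge n/10$ for all $i,j,k$;
4. $\alpha_j=1/2$ and $\alpha_{ijk}=1/4$, which is the uniform prior used in the experiments of [13].

## 3. Nearly tight intervals

This section constructs a consistent interval whose width is controlled by $W$. Let $N_i$ be the number of unlabeled cases in which $A_i$ is either $a_{i1}$ or missing. For $j=1,2$, put $b_{ij}=\alpha_{ij1}+n(a_{i1},c_j)$, and define
$$\rho=\max_{i,j}\frac{N_i}{b_{ij}},\qquad \Delta=\sum_{i=1}^m\sum_{j=1}^2\frac{N_i^2}{b_{ij}^3}.$$

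**Theorem 1.** *There are an absolute constant $C_0$ and a deterministic algorithm with the following property. Given any incomplete training set, a case $e$, two of the classes and $\varepsilon>0$, the algorithm returns a consistent interval for their log-odds of width at most*
$$C_0(1+\rho)^3(W+\Delta)+\varepsilon .$$
*Its running time is polynomial in the input size and $\log(1/\varepsilon)$.*

We first treat an abstract class of functions, and return to the classifier in Section 3.3.

### 3.1. Third differences

For $x\in\{0,1\}^N$, let $|x|$ be the number of ones. Consider a function
$$F(x)=\psi(|x|)+\sum_i f_i(\langle w_i,x\rangle),\tag{2}$$
where $\psi$ is arbitrary, $w_i\in\{0,1\}^N$ and $u_i=|w_i|$. We assume that each $f_i$ has a continuous third derivative and that, for some $\kappa\ge1$,
$$0<M_i/\kappa\le f_i'''\le M_i\quad\text{on }[0,u_i].$$
Write
$$\omega=\max F-\min F,\qquad \Delta_F=\sum_iM_iu_i^2,\qquad \Gamma(d)=\sum_iM_iu_i\langle w_i,d\rangle^2 .$$
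The quadratic form $\Gamma$ will bound the error of a second-order expansion of $F$. The next lemma shows that $\Gamma$ is in turn bounded by the range of $F$.

**Lemma 1.** *Let $N$ be even. Every $d\in[-1,1]^N$ whose coordinates sum to zero satisfies*
$$\Gamma(d)\le\Gamma^*:=\kappa(108\,\omega+8\Delta_F).$$

**Proof.** These vectors form a polytope. At a vertex, at least $N-1$ coordinates are $\pm1$, and by parity so is the last. Since $\Gamma$ is convex, we may assume that $d\in\{\pm1\}^N$.

Partition the coordinates into pairs $(r_p,r'_p)$ with $d_{r_p}=1$ and $d_{r'_p}=-1$. Color the pairs independently and uniformly with the colors $1,2,3$. For $\theta\in\{0,1\}^3$, define $x^\theta$ as follows:

- on a pair of color $h\in\{1,2\}$, its two coordinates are $(\theta_h,1-\theta_h)$;
- on a pair of color 3, they are $(\theta_3,\theta_3)$.

The third difference
$$D=\sum_\theta(-1)^{3-|\theta|}F(x^\theta)$$
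has four terms of each sign, so $D\le4\omega$. The function $\psi$ contributes nothing to $D$, because $|x^\theta|$ does not depend on $\theta_1$.

Fix one term of the sum in Eq. (2) and drop the index $i$. Put
$$\delta_p=w_{r_p}-w_{r'_p},\qquad y=\sum_p\delta_p=\langle w,d\rangle,\qquad \nu=\sum_p\delta_p^2\le u .$$
For $h=1,2$, let $Y_h$ be the sum of $\delta_p$ over the pairs of color $h$. Let $Y_3\in[0,u]$ be the sum of $w_{r_p}+w_{r'_p}$ over the pairs of color 3. Then $\langle w,x^\theta\rangle=z_0+\sum_h\theta_hY_h$ for some $z_0$, and the term contributes
$$Y_1Y_2Y_3\int_{[0,1]^3}f'''\Big(z_0+\sum_h\theta_hY_h\Big)\,d\theta$$
to $D$. The argument of $f'''$ stays in $[0,u]$, so the integral lies in $[M/\kappa,M]$. The negative part of $Y_1Y_2$ is at most $(Y_1-Y_2)^2/4$. Hence the contribution is at least
$$\frac M\kappa\,Y_1Y_2Y_3-\frac{Mu}{4}(Y_1-Y_2)^2 .$$

We now take expectations over the coloring. First, $\mathbb E(Y_1-Y_2)^2=2\nu/3\le2u/3$. Second, only triples of distinct pairs contribute to $Y_1Y_2Y_3$, and a pair with $\delta_p\ne0$ contains exactly one of the $u$ ones of $w$. Thus
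$$\mathbb E\,Y_1Y_2Y_3=\frac{u-2}{27}\sum_{p\ne p'}\delta_p\delta_{p'}=\frac{(u-2)(y^2-\nu)}{27}\ge\frac{uy^2-3u^2}{27},$$
where we used $|y|\le u$. Summing over $i$ gives
$$4\omega\ge\frac{\Gamma(d)-3\Delta_F}{27\kappa}-\frac{\Delta_F}{6},$$
and the claim follows. □

### 3.2. Bounding the range

Let $\mathbf 1$ be the all-ones vector, and let $\Pi$ be the orthogonal projection onto the vectors with zero sum. Since $\Pi x=x-(|x|/N)\mathbf 1$, Lemma 1 gives $\Gamma(\Pi x)\le\Gamma^*$ for all $x\in\{0,1\}^N$ when $N$ is even.

**Lemma 2.** *Let $N\ge4$ be even. There are explicit affine functions $L_0,\dots,L_N$ and an explicit symmetric matrix $B$, with zero diagonal and $B\mathbf 1=0$, such that every $x\in\{0,1\}^N$ satisfies*
$$\big|F(x)-L_{|x|}(x)-x^{\mathsf T}Bx\big|\le\Gamma(\Pi x)/4\tag{3}$$
*and*
$$|x^{\mathsf T}Bx|\le4\omega+2\Gamma^* .\tag{4}$$

**Proof.** Let $k=|x|$, $t=k/N$ and $y_i=\langle w_i,\Pi x\rangle$. On $[0,u_i]$, the function $f_i''$ differs from $f_i''(u_i/2)$ by at most $M_iu_i/2$. By Taylor's theorem, $f_i(\langle w_i,x\rangle)$ is within $M_iu_iy_i^2/4$ of
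$$f_i(tu_i)+f_i'(tu_i)\,y_i+\tfrac12f_i''(u_i/2)\,y_i^2 .$$
For fixed $k$, the sum of these expressions is an affine function of $x$ plus $x^{\mathsf T}Hx$. Here $H=\frac12\sum_if_i''(u_i/2)\,w_iw_i^{\mathsf T}$ does not depend on $k$.

Let $a\in\mathbb R^N$ solve the nonsingular system
$$(N-2)a_r+\sum_sa_s=\sum_{s\ne r}H_{rs},\qquad r=1,\dots,N.$$
Set $B_{rr}=0$, and $B_{rs}=H_{rs}-a_r-a_s$ for $r\ne s$. Then $B\mathbf 1=0$ and
$$x^{\mathsf T}Hx=x^{\mathsf T}Bx+\sum_rH_{rr}x_r+2(k-1)\langle a,x\rangle .$$
Collecting $\psi(k)$ and all the affine terms into $L_k$ proves Eq. (3).

To prove Eq. (4), note that $x^{\mathsf T}Bx$ is unchanged when $x$ is replaced by $\mathbf 1-x$. Suppose first that $|x|=N/2$. Since $L_{N/2}(x)+L_{N/2}(\mathbf 1-x)$ is constant, Eq. (3) shows that $x^{\mathsf T}Bx$ is within $\Gamma^*/4$ of
$$\tfrac12\big(F(x)+F(\mathbf 1-x)\big)+\text{const}.$$
On these vectors, therefore, $x^{\mathsf T}Bx$ varies by at most $\omega+\Gamma^*/2$. Its average over them is zero, because $B$ has zero diagonal and its entries sum to zero. Hence its absolute value on them is at most $\omega+\Gamma^*/2$.

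Next suppose that $N/2\le k\le N-1$. Obtain $x'$ from $x$ by keeping $N/2$ of its ones, chosen uniformly at random. Then
$$\mathbb E\,x'^{\mathsf T}Bx'=\frac{(N/2)(N/2-1)}{k(k-1)}\,x^{\mathsf T}Bx .$$
The fraction is at least $1/4$, which gives Eq. (4). For $k=N$ the form vanishes, and the cases $k<N/2$ follow by complementation. □

We certify the size of the two quadratic terms by semidefinite programming. For a real symmetric matrix $Q$, let
$$S(Q)=\max\{|\operatorname{tr}QX|:X\succeq0,\ X_{rr}=1\text{ for all }r\}.$$
The symmetric Grothendieck inequality [8] gives
$$\max_{\sigma\in\{\pm1\}^N}|\sigma^{\mathsf T}Q\sigma|\le S(Q)\le\sinh(\pi/2)\max_{\sigma\in[-1,1]^N}|\sigma^{\mathsf T}Q\sigma|,\tag{5}$$
where $\sinh(\pi/2)<2.31$. If $Q$ is positive semidefinite or has zero diagonal, the last maximum is attained at a sign vector.

**Lemma 3.** *For every $N$, we can compute an upper bound on $\max F$ and a lower bound on $\min F$, each with error at most $1200\,\kappa(\omega+\Delta_F)$. The computation uses polynomially many arithmetic operations and evaluations of $\psi,f_i,f_i',f_i''$, and at most four evaluations of $S$.*

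**Proof.** If $N\le3$, enumerate all $x$. If $N\ge5$ is odd, fix the last coordinate in both ways and take the outer bounds. Each restriction has the form (2), with the same $\kappa$ and with no larger $\omega$ or $\Delta_F$. We may therefore assume that $N\ge4$ is even.

Put
$$G=\Pi\Big(\sum_iM_iu_iw_iw_i^{\mathsf T}\Big)\Pi,\qquad E=\frac{S(B)}4+\frac{S(G)}{16}.$$
For $\sigma=2x-\mathbf 1$, we have $\sigma^{\mathsf T}B\sigma=4x^{\mathsf T}Bx$ and $\sigma^{\mathsf T}G\sigma=4\Gamma(\Pi x)$. By Eqs. (3) and (5),
$$|F(x)-L_{|x|}(x)|\le E\quad\text{for all }x .$$
We find the extremes of $L_{|x|}(x)$ by sorting the coefficients of each $L_k$, and return
$$\min_xL_{|x|}(x)-E\qquad\text{and}\qquad\max_xL_{|x|}(x)+E .$$
These bounds are valid, and each has error at most $2E$. Finally, Lemma 1 and Eqs. (4) and (5) give
$$E\le2.31\,(4\omega+2\Gamma^*+\Gamma^*/4)\le600\,\kappa(\omega+\Delta_F).\qquad\square$$

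### 3.3. Log-odds intervals

It remains to write the extreme log-odds in the form (2).

**Proof of Theorem 1.** Let $w_i^-$ indicate the unlabeled cases that report $a_{i1}$. Let $w_i^+$ indicate those in which $A_i$ is $a_{i1}$ or missing. Put $b_{ij}^-=b_{ij}$, and let $b_{ij}^+$ be $b_{ij}$ plus the number of cases labeled $c_j$ in which $A_i$ is missing. Define
$$\Phi_j^\pm(x)=\ln\big(\alpha_j+n(c_j)+|x|\big)+\sum_{i=1}^m\ln\frac{b_{ij}^\pm+\langle w_i^\pm,x\rangle}{\sum_h\alpha_{ijh}+n(c_j)+|x|}.$$

Fix the missing labels, and let $x$ and $x'$ indicate the cases assigned to $c_1$ and $c_2$. As in [13, Theorem 3], the log-odds is largest when the missing attribute values agree with $e$ in class $c_1$ and disagree with $e$ in class $c_2$. It is smallest for the opposite choice. These two extremes are
$$U=\Phi_1^+(x)-\Phi_2^-(x'),\qquad V=\Phi_1^-(x)-\Phi_2^+(x').$$
The tight interval is $[\min V,\max U]$. Every value of $U$ or $V$ is attained in a completion, so each of them varies by at most $W$.

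Suppose that $q=2$, so that $x'=\mathbf 1-x$. Then $U$ and $V$ have the form (2). The class terms and all the denominators belong to $\psi$. Each remaining term has the form
$$\ln(b+z)\qquad\text{or}\qquad-\ln(b+u-z),\qquad 0\le z\le u,$$
with $b\ge b_{ij}$ and $u\le N_i$, and there is one term for each pair $(i,j)$. The third derivatives are $2/(b+z)^3$ and $2/(b+u-z)^3$, and both are positive. We can take $M=2/b^3$ and $\kappa=(1+\rho)^3$, so that $\Delta_F\le2\Delta$. Applying Lemma 3 to $U$ and $V$ proves the bound.

Suppose that $q\ge3$. Now $x$ and $x'$ may be any two vectors with disjoint supports. Setting one of them to zero shows that each of the four functions $\Phi_j^\pm$ varies by at most $W$. Moreover,
$$\max\Phi_1^+-\min\Phi_2^-\ \ge\ \max U\ \ge\ \max\Phi_1^+-\Phi_2^-(0)\ \ge\ \max\Phi_1^+-\min\Phi_2^--W,$$
and the symmetric inequalities hold for $\min V$. It therefore suffices to apply Lemma 3 to the four functions separately, with the same parameters as before.

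All the matrices involved are rational, and logarithms occur only in the constant terms of the $L_k$. The logarithms and the semidefinite programs can be evaluated in time polynomial in the number of digits required. Rounding outward preserves consistency and adds at most $\varepsilon$ to the width. □

The proof gives $C_0=10^4$, a value we have not tried to optimize. The result can always be intersected with the interval implied by the RBC, so no case classified by the RBC needs to be lost.

## 4. Lower bounds

This section shows that Theorem 1 needs more than contingency tables, that its additive term has the right exponent, and that its factor cannot approach 1.

The three constructions share a common form. There are two classes, the attributes are binary, and the prior is that of Definition 2. We take $n$ divisible by 16 and an even $N\le n/20$, and give each class $(n-N)/2$ labeled cases. An attribute is specified by:

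- a *pattern* $v\in\{\pm1\}^N$, whose $u$ positive entries mark the unlabeled cases that agree with $e$;
- the numbers $\ell_1,\ell_2$ of labeled cases in the two classes that agree with $e$.

Put $\bar n=n+1$ and $n_j=4\ell_j+2u+1$. A completion is a vector $\sigma\in\{\pm1\}^N$, with $+1$ standing for $c_1$. Write $s=\langle\mathbf 1,\sigma\rangle$ and $y=\langle v,\sigma\rangle$. Including the prior counts, the class frequencies are $(\bar n\pm s)/2$, and the frequencies of agreement with $e$ are $(n_1+s+y)/4$ and $(n_2-s-y)/4$. With
$$g(t)=\ln\frac{1+t}{1-t}=2t+\tfrac23t^3+\cdots,$$
Eq. (1) becomes
$$\lambda(\sigma)=g(s/\bar n)+\sum_{\text{attributes}}\Big[\ln\frac{n_1+s+y}{n_2-s-y}-g(s/\bar n)\Big].\tag{6}$$

We call an attribute *neutral* if $n_1=n_2=\bar n$. Its logarithm in Eq. (6) is then $g((s+y)/\bar n)$. We call it *tilted* if $\{n_1,n_2\}=\{n',n''\}$, where $n'=3n/2+1$ and $n''=3n/4+1$. These choices require
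$$\ell_j\in\{\,n/4-u/2,\ \ 3n/8-u/2,\ \ 3n/16-u/2\,\}.$$
Whenever $u$ is even, these numbers are integers and all four labeled cells of the attribute contain at least $n/10$ cases.

### 4.1. Contingency tables

The RBC retains one table per attribute, which records the frequency of each value in each class and among the unlabeled cases. We call a procedure *table-based* if it sees the training set only through these tables. Its running time is unrestricted.

**Theorem 2.** *If $\mu+\beta>1$, there is a sequence of pairs of instances in $\mathcal R(\mu,\beta)$ with identical tables such that the tight posterior interval tends to $[0,1]$ in the first instance and to the point $1/2$ in the second. Hence no table-based procedure has a finite factor on $\mathcal R(\mu,\beta)$.*

**Proof.** Choose $\beta'\in(0,\beta)$ and $\mu'$ with
$$1-\beta'<\mu'<\min\{\mu,\,3(1-\beta')\}.$$
Take $N=\Theta(n^{\beta'})$ divisible by 4 and an even $m=\Theta(n^{\mu'})$. Let $v$ have $N/2$ entries of each sign. All attributes are neutral. In the first instance they all have pattern $v$. In the second, half have pattern $v$ and half have pattern $-v$. The two instances have the same tables.

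In the first instance, the completions $\sigma=\pm v$ give $\lambda=\pm m\,g(N/\bar n)$, and this tends to $\pm\infty$. In the second, the linear terms of the sum in Eq. (6) cancel. Every completion then gives $\lambda=O(N/n+mN^3/n^3)=o(1)$. A table-based procedure must return the same interval on both instances. □

The effect appears at moderate sizes. With $n=10{,}000$, $m=1000$ and $N=100$, every completion of the second instance gives a posterior in $[0.494,0.506]$. Yet every consistent table-based procedure, including the RBC, returns an interval containing $[10^{-8},1-10^{-8}]$.

### 4.2. Many attributes

For the computational lower bounds, we make the log-odds imitate a given polynomial. A *signed form* of degree $d$ is the average $P(z)$ of a list of monomials $\pm z^I$, where $z^I=\prod_{a\in I}z_a$, $I\subseteq\{1,\dots,K\}$ and $|I|=d$. Repetitions are allowed. Since $P$ is multilinear, its extremes on $[-1,1]^K$ are attained at sign vectors. We denote them by $\max P$ and $\min P$.

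**Lemma 4.** *Given a signed form $P$ of degree 2 or 3, we can construct in polynomial time a list $\Xi(P)$ of vectors $\xi\in\{\pm1\}^K$ with the following property. Whenever $1\le|I|\le3$, the average of $\xi^I$ over the list is the coefficient of $z^I$ in $P$. The lists $\Xi(P)$ and $\Xi(-P)$ have the same length.*

**Proof.** Start with a list of polynomial length on which any four coordinates are independent uniform signs. Such a list can be constructed in polynomial time [1]. For each monomial $\pm z^{I_0}$, choose $a\in I_0$ and make a copy of the list in which $\xi_a$ is replaced by $\pm\xi^{I_0\setminus\{a\}}$, using the sign of the monomial.

In this copy, $\xi^I$ still has average zero if $a\notin I$. If $a\in I$, then $\xi^I=\pm\xi^{I\triangle I_0}$, which involves at most four coordinates, none of them altered. Its average is zero unless $I=I_0$, when it is the sign of the monomial. Concatenating the copies gives $\Xi(P)$. □

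Both reductions use the following parameters. Let $J$ be the largest of $K$, the number of monomials and $|\Xi(P)|$. Fix a rational $\beta'\in(0,\beta)$ and a large constant $k_0$. Let $n$ be the least power of two that is at least $J^{k_0}$, and let $R$ be the least power of two that is at least $n^{\beta'}$. The unlabeled cases form $K$ groups of size $R$, so that $N=KR$.

Asymptotic statements refer to $J\to\infty$, since instances of bounded size can be solved directly. We shall need finitely many quantities of the form $J^an^{-b}$, with constants $a$ and $b>0$, to vanish, and we choose $k_0$ large enough for all of them. In particular, $N\le n^\beta$ and $N=o(n)$.

For a completion $\sigma$, let $z_a$ be the average of $\sigma$ over group $a$. Then $z\in[-1,1]^K$, and every sign vector $z$ arises from some completion.

**Theorem 3.** *Let $\mu+2\beta>3$.*

*(i) For every $\delta\in(0,1/4)$, it is NP-hard to distinguish the following two kinds of instances in $\mathcal R(\mu,\beta)$:*

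- *the tight posterior interval contains $[\delta,1-\delta]$;*
- *the tight posterior interval is contained in $[\frac12-\delta,\frac12+\delta]$.*

*(ii) Let $C\ge1$ and $\eta<\mu+2\beta-3$ be constants. Unless* P = NP, *no polynomial-time procedure returns, on every instance in $\mathcal R(\mu,\beta)$, a consistent interval of width at most $CW+n^\eta$.*

**Proof.** We use Håstad's theorem on linear equations modulo 2 with three variables per equation [9]. In terms of signed forms of degree 3, it states that, for every $\epsilon\in(0,1/2)$, it is NP-hard to distinguish $\max P\ge1-\epsilon$ from $\max P\le\epsilon$. Such forms are odd, so $\min P=-\max P$.

Let $h_0=\mathbf 1,h_1,\dots,h_{R-1}$ be the rows of the Sylvester–Hadamard matrix, which are orthogonal sign vectors of length $R$. Write $\xi\otimes h_j$ for the pattern that equals $\xi_ah_j$ on group $a$. A *block* consists of $2R\,|\Xi(P)|$ neutral attributes. For each $\xi\in\Xi(P)$, it contains:

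- two attributes with pattern $\xi\otimes h_0$;
- for each $j\ge1$, one attribute with pattern $\xi\otimes h_j$ and one with pattern $-\xi\otimes h_j$.

The number of positive entries in a pattern is either a multiple of $R$ or $KR/2$. It is even as soon as $R\ge4$.

Fix a completion $\sigma$, and let $\sigma^{(j)}_a$ be the inner product of $h_j$ with the restriction of $\sigma$ to group $a$. Then $\langle\xi\otimes h_j,\sigma\rangle=\langle\xi,\sigma^{(j)}\rangle$ and $\sigma^{(0)}=Rz$. Let $\mathbb E$ denote the average over a block. Lemma 4 and the orthogonality of the $h_j$ give
$$\mathbb Ey=0,\qquad \mathbb Ey^2=\frac1R\sum_j\|\sigma^{(j)}\|^2=N .$$
In the third moment, the patterns with $j\ge1$ cancel in pairs. In the expansion of $\langle\xi,z\rangle^3$, the terms with a repeated index average to zero. Using also $|y|\le N$, we obtain
$$\mathbb Ey^3=6R^2P(z),\qquad \mathbb Ey^4\le N^3 .$$
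Thus the second moment is the same in all completions, while the third moment encodes $P$.

Put $\tau=s/\bar n$. Near zero, we have $g''(t)=4t+O(|t|^3)$, $g'''(t)=4+O(t^2)$ and $g''''(t)=O(|t|)$. Taylor's theorem at $\tau$ therefore gives
$$\mathbb E\big[g(\tau+y/\bar n)-g(\tau)\big]=\frac{2\tau N}{\bar n^2}+\frac{4R^2}{\bar n^3}P(z)+O\Big(\frac{N^4}{n^5}\Big).\tag{7}$$

The training set contains $m_1$ attributes that form copies of the block. It also contains $m_2=\lfloor m_1N/\bar n^2\rfloor$ neutral attributes with pattern $-\mathbf 1$. For these, $s+y=0$, so their total contribution to Eq. (6) is
$$-m_2\,g(\tau)=-\frac{2\tau m_1N}{\bar n^2}+O\Big(\frac Nn+\frac{m_1N^4}{n^5}\Big).$$
This cancels the first term of Eq. (7). With $T=4m_1R^2/\bar n^3$, we conclude that, uniformly in $\sigma$,
$$\lambda(\sigma)=T\,P(z)+O\Big(\frac Nn+T\,\frac{K^2N^2}{n^2}\Big).$$

One block adds $O(JR^3/n^3)=o(1)$ to $T$. For any target $T_0\ge1$, we can therefore arrange that $T=T_0+o(1)$, using $m=O(T_0\,n^{3-2\beta'})$ attributes. The tight interval for $\lambda$ then has endpoints
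$$\pm T_0\big(\max P+o(1)\big).\tag{8}$$

For (i), choose $\beta'$ with $3-2\beta'<\mu$. Let $T_0$ be an integer exceeding $2\ln(1/\delta)$, and put $\epsilon=\delta/T_0<1/4$. The instance has polynomial size and belongs to $\mathcal R(\mu,\beta)$. If $\max P\ge1-\epsilon$, both endpoints in Eq. (8) exceed $\ln(1/\delta)$ in absolute value, so the posterior interval contains $[\delta,1-\delta]$. If $\max P\le\epsilon$, every completion has $|\lambda|\le2\delta$, and hence $|p(c_1\mid e)-\frac12|\le|\lambda|/4\le\delta$.

For (ii), choose a rational $\eta'$ with $\max\{\eta,0\}<\eta'<\mu+2\beta-3$, and then $\beta'$ with $\eta'+3-2\beta'<\mu$. Take $T_0=\lceil n^{\eta'}\rceil$ and $\epsilon=1/(4C)$. Again the instance belongs to $\mathcal R(\mu,\beta)$. If $\max P\ge1-\epsilon$, every consistent interval is wider than $T_0$. If $\max P\le\epsilon$, then $CW+n^\eta\le(\frac12+o(1))T_0$. The width returned by the procedure would distinguish the two cases. □

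The same obstacle limits coverage. Adding seven tilted attributes with pattern $-\mathbf 1$ and $(n_1,n_2)=(n',n'')$ multiplies all the odds by $128+o(1)$. With $\delta$ small, part (i) then shows that it is NP-hard to distinguish a case on which the completions disagree from one to which they all assign $c_1$ with probability above $0.99$.

### 4.3. Which factor?

When $\mu+2\beta<3$, Theorem 1 gives a finite factor. We now show that, in part of this region, the factor must stay bounded away from 1.

**Theorem 4.** *Let $\mu+2\beta>2$. Unless* P = NP, *no polynomial-time procedure has a factor $C<\pi/2$ on $\mathcal R(\mu,\beta)$.*

**Proof.** For a $k\times k$ matrix $Q$, let $\|Q\|$ be the maximum of $z^{\mathsf T}Qz'$ over sign vectors $z,z'$. It is NP-hard to approximate $\|Q\|$ within any factor smaller than $\pi/2$, even for positive semidefinite $Q$. This is the squared form of the theorem of Briët, Regev and Saket [4, Theorem 1.3].

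Scale $Q$ so that its largest entry has absolute value $k^3$, and round the entries to integers. Since $\|Q\|$ is at least the absolute value of any entry, rounding changes it by a factor $1+O(1/k)$. After repeating monomials and normalizing, it suffices to approximate $\max P$ for a signed form $P$ of degree 2 with
$$-\min P=\max P\ge1/J .$$

Choose rational $\mu'\in(0,\mu)$ and $\beta'\in(0,\beta)$ with $\mu'+2\beta'>2$. All attributes are now tilted, and $\xi\otimes\mathbf 1$ denotes the pattern equal to $\xi_a$ throughout group $a$. A block contains:

- for each $\xi\in\Xi(P)$, an attribute with pattern $\xi\otimes\mathbf 1$ and $(n_1,n_2)=(n',n'')$;
- for each $\xi\in\Xi(-P)$, an attribute with pattern $\xi\otimes\mathbf 1$ and $(n_1,n_2)=(n'',n')$.

We repeat the block until $m=\Theta(n^{\mu'})$. The resulting instance belongs to $\mathcal R(\mu,\beta)$.

Put $\gamma=(n'')^{-2}-(n')^{-2}=\Theta(n^{-2})$. The logarithm in Eq. (6) equals
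$$\pm\ln\frac{n'}{n''}+\Big(\frac1{n'}+\frac1{n''}\Big)(s+y)\pm\frac\gamma2(s+y)^2+O\Big(\frac{N^3}{n^3}\Big),$$
with the upper signs for attributes of the first kind. By Lemma 4, the averages over the two kinds are
$$\mathbb Ey=0,\qquad\mathbb Ey^2=R^2\big(\|z\|^2\pm2P(z)\big).$$
The constant terms cancel, as do the terms in $s^2$ and $\|z\|^2$. Since $1/n'+1/n''=2/\bar n+O(n^{-2})$, the linear terms cancel against $g(s/\bar n)$ up to $O(N/n^2+N^3/n^3)$ per attribute. With $T=m\gamma R^2=\Theta(n^{\mu'+2\beta'-2})$, this leaves
$$\lambda(\sigma)=T\,P(z)+O\Big(\frac Nn+T\,\frac KR+T\,\frac{K^2N}{n}\Big).$$
By the choice of $k_0$, the error is $o(T/J)$ and $T/J\to\infty$. Hence $W=(2+o(1))\,T\max P$, and $W\to\infty$. Dividing the width returned by a procedure of factor $C$ by $2T$ approximates $\max P$ within a factor $C+o(1)$. □

The reduction applies to every matrix $Q$. By [12], it therefore also shows that any factor below the real Grothendieck constant, which exceeds $1.67$, is Unique-Games-hard to achieve.

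## 5. Thresholds

This section combines the upper and lower bounds on regular instances.

**Theorem 5.** *On $\mathcal R(\mu,\beta)$, each goal in Table 1 is achievable under the first condition and impossible under the second. The last two impossibility statements assume* P ≠ NP.

Table 1. Thresholds for consistent log-odds intervals.

| Goal | Achievable | Impossible |
|---|---|---|
| A finite factor from contingency tables | $\mu+\beta<1$ | $\mu+\beta>1$ |
| Factor 1 in polynomial time | $\mu+2\beta<2$ | $\mu+2\beta>2$ |
| A finite factor in polynomial time | $\mu+2\beta<3$ | $\mu+2\beta>3$ |

**Proof.** The impossibility statements follow from Theorems 2, 4 and 3, respectively.

On a regular instance, $\lambda$ is a signed sum of $O(m)$ logarithms of frequencies. Each frequency is affine in the missing labels, is at least $n/10$, and varies by at most $N$. Bounding each logarithm separately uses only the tables and gives width $O(mN/n)$. This proves the first row.

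Replacing each logarithm by a tangent gives an affine function within $O(mN^2/n^2)$ of $\lambda$. Its extremes are determined by the signs of its coefficients, and widening its range by the error bound proves the second row.

Finally, $\rho\le10$ and $\Delta=O(mN^2/n^3)$, so Theorem 1 with $\varepsilon=1/n$ proves the third row. □

Beyond the last threshold, Theorem 1 still gives width $O(W+n^{\mu+2\beta-3})$. By Theorem 3(ii), this exponent cannot be lowered unless P = NP.

## 6. Conclusions

This paper has measured how far the intervals of the RBC can be tightened when class labels are missing. On regular instances, the answer depends on three quantities. Contingency tables suffice while $mN/n$ vanishes. Asymptotically tight intervals can be computed in polynomial time while $mN^2/n^2$ vanishes. Intervals within a constant factor can be computed in polynomial time while $mN^2/n^3$ vanishes. None of these conditions can be relaxed by a power of $n$, assuming P ≠ NP for the last two.

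Some questions remain open. The best constant factor is not determined, and the constant in our upper bound is far from $\pi/2$. The guarantee of Theorem 1 weakens as $\rho$ grows, and we have no lower bound showing that this is necessary when unlabeled cases greatly outnumber labeled ones. With three or more classes, the guarantee concerns pairwise log-odds. These determine whether a classification is robust, but we claim no relative guarantee for the posterior probability of a single class.
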